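# Identification of Partial Differential Equations from Noisy Data with Shocks: Minimax Rates Faster than Root-n

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dynamic systems develop shocks or thin fronts. The terms that shape them, such as viscosity and dispersion, have very small coefficients. Identifying these terms from one noisy solution raises two challenges. First, the front can be thinner than the spacing of the data, so derivatives cannot be estimated across it. Second, its path is unknown and depends on unknown initial and boundary data.

We propose a method called *Front Aligned Spline Tests (FAST)*, which processes $n$ randomly placed observations in $O(n)$ operations. If the solution has a front of width $\varepsilon$, the method estimates every coefficient of differential order $k\ge2$ at the rate $n^{-1/2}(\varepsilon+n^{-2/3})^{k-3/2}$. For thin fronts this is faster than root-$n$, and it improves with the order. For scalar balance laws with convex flux, we prove that every bounded solution with a shock has such a front, with $\varepsilon$ equal to the viscosity $\nu$. No regularity of the initial or boundary data is needed. The resulting rate $\sqrt{\nu/n}+n^{-5/6}$ is minimax optimal. In particular, on a random $M\times M$ grid, a moving shock separates the viscous from the inviscid Burgers equation when $\nu\gg M^{-5/3}$, and no method does so uniformly when $\nu\ll M^{-5/3}$.

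## 1 Introduction

Partial differential equations (PDEs) describe gas flow, traffic and many other systems in which smooth states steepen into shocks. In the *forward problem*, it is well understood that tiny high-order terms determine the inner structure of a shock. In the *inverse problem*, one wants to decide from noisy data which of these terms are present. Zhao et al. [2020] pose this as model selection. Two of their test cases are the inviscid and the viscous Burgers equation, but their theory covers smooth solutions only. This leaves a basic question: once a shock has formed, how small a viscosity can be identified?

There are two challenges. The first is that a shock layer of width $\nu$ cannot be resolved on a mesh coarser than $\nu$, so smoothing followed by differentiation fails. The second is that the path of the shock is an unknown function. An error in the path looks much like blur, and hence like viscosity.

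FAST meets the first challenge by testing the equation against splines supported in a thin band around the front. It meets the second by a coarse-to-fine search for that band. The tested equation is exact for every band, so errors in the path cause no bias.

Our contributions are as follows. First, for general dictionaries in divergence form, we show that a thin front makes all high-order coefficients estimable faster than root-$n$, in linear time (Theorem 3.1). Second, for convex balance laws we derive the required geometry from the equation itself, assuming only a drop at a single point (Theorem 3.2). Third, we prove matching lower bounds (Theorem 3.3). On an $M\times M$ grid, the error scale stated by Zhao et al. [2020] is $M^{-57/140}\log M$, and no method beats $M^{-1}$ on a smooth solution. With a shock, the exact scale for detecting viscosity is $M^{-5/3}$, far below the mesh size.

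Section 1.1 formulates the problem, and Section 1.2 reviews earlier work.

### 1.1 Problem Formulation

A bounded function $u$ on $\Omega=(0,1)^2$ satisfies, in the sense of distributions,

$$u_t=\sum_{(k,r)\in\mathcal K}\beta_{kr}\,\partial_x^k(u^r).\tag{1}$$

The dictionary $\mathcal K\subset\{0,\dots,q\}\times\{0,\dots,p\}$ is known, and $r\ge1$ whenever $k\geq1$. It splits into the *low-order* terms $\mathcal L$, with $k\le1$, and the *high-order* terms $\mathcal H\neq\emptyset$, with $k\ge2$. Products such as $u_x^2$ have no meaning across a jump and are left out. Nothing is known about the initial or boundary values.

We observe

$$U_i=u(x_i,t_i)+e_i,\qquad i=1,\dots,n,$$

where the $e_i$ are i.i.d. $N(0,\sigma^2)$, independent of the design, and $\sigma>0$ is known. We treat two designs.

- **Grid design.** We draw $M$ sensor positions and $M$ times, independently and uniformly, and observe all $n=M^2$ pairs.
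- **Scattered design.** The $n$ points are independent and uniform on $\Omega$.

The goal is to estimate $\beta$ and its signed support.

### 1.2 Literature Review

For the first challenge, one line of work smooths the data and then differentiates [Zhao et al., 2020; He et al., 2022; He and Kang, 2026]. The available guarantees need classical solutions and are slower than root-$n$. Root-$n$ estimators for smooth solutions were given by Gugushvili and Klaassen [2012] for ordinary differential equations and by Atchadé and Mukherjee [2026] for PDEs.

A second line of work, which is the closest to ours, moves the derivatives onto test functions [Messenger and Bortz, 2021]. Messenger and Bortz [2022] prove its consistency for piecewise smooth solutions, with fixed coefficients and fixed test functions. Tang et al. [2025] experiment with shocks, and Tran and Bortz [2025] choose the size of the test functions from the data. Holden et al. [2014] recover a flux from noiseless solutions. To our knowledge, neither a rate faster than root-$n$ nor the minimax rate was known for this problem.

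For the second challenge, we borrow from image analysis. Multiscale families of line segments appear in Donoho and Huo [2002], and the scaling "width equals length squared" in Candès and Donoho [2004]. The rate $n^{-2/3}$ is classical for locating edges [Korostelev and Tsybakov, 1993], and the exponent $5/6$ also governs the area of a planar convex set [Baldin and Reiß, 2016]. Engineers use a slanted straight edge to measure blur below the pixel size [Reichenbach et al., 1991]. We also use the Hermite correction for measurement error [Stefanski, 1989] and split-sample instruments [Angrist and Krueger, 1995].

On the PDE side we use the one-sided bound of Oleinik [1957] and the generalized characteristics of Dafermos [1977]. Comparing primitives of solutions follows Nessyahu and Tadmor [1992]. Related $L^2$ inviscid limits appear in Choi and Vasseur [2015].

Section 2 presents the method, Section 3 the theory, and Section 4 examples. The main proofs are in the appendices.

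## 2 Proposed Method: FAST

Section 2.1 addresses the first challenge and Section 2.2 the second. Section 2.3 estimates the coefficients, and Section 2.4 gives an overview. The method uses the constant $B$ of Section 3.1, but not the width or the path of the front. Its tuning constants $A,j_0,R,R'$ depend only on $B,p,q$ and are fixed in Appendix B. Put $\Omega_0=(1/8,7/8)^2$.

### 2.1 The Weak Form in Terms of the Sample Data

For a test function $\phi$ supported in $\Omega_0$, define

$$Y(\phi)=-\langle\phi_t,u\rangle,\qquad X_{kr}(\phi)=(-1)^k\langle\partial_x^k\phi,u^r\rangle .$$

With $X$ as a row vector, equation (1) becomes

$$Y(\phi)=X(\phi)\beta.\tag{2}$$

The idea of the method is as follows. Suppose $\phi$ has height $h$ and lives in a band of width $h$ around the front. Then $Y$ and the low-order covariates are integrals of bounded functions over an area of order $h$, so they can be estimated with error $\sqrt{h/n}$. A covariate of order $k\geq 2$ has size $h^{2-k}$. The ratio is $n^{-1/2}h^{k-3/2}$.

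Let $J=\lfloor\log_8n\rfloor$. We split the data into independent *folds*. There are two folds of size at least $cn$ and, for each level $j_0\le j\le J$, three folds of size at least $c2^{j-J}n$, where $c>0$ is an absolute constant. In the grid design, a fold consists of all pairs formed from $m$ sensors and $m$ times, and different folds share no sensor and no time. This is possible because $\sum_{j\le J}2^{(j-J)/2}$ is bounded.

Let $H_r(y)=\mathbb E(y+\mathrm i\sigma Z)^r$ with $Z\sim N(0,1)$, so that $\mathbb EH_r(a+e_i)=a^r$. On a fold of size $n'$ we estimate $\langle\psi,u^r\rangle$ by

$$\sum_iw_i\,\psi(x_i,t_i)H_r(U_i).\tag{3}$$

In the scattered design, $w_i=1/n'$. In the grid design, $w_i$ is the gap to the next sensor of the fold times the gap to the next time of the fold, with gaps measured cyclically on $[0,1)$. A hat on an integral denotes its estimate by (3).

### 2.2 Locate the Front

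At level $j$ put $\ell=\ell_j=2^{-j}$ and $h=h_j=A4^{-j}$. A *slab* is a dyadic time interval $I\subset[1/5,4/5]$ of length $\ell$, with midpoint $t_I$. A *strip* over $I$ is a line

$$\lambda(t)=a+b(t-t_I),\qquad a\in\ell^2\mathbb Z\cap[1/6,5/6],\quad b\in\ell\mathbb Z,\quad|b|\le2B.$$

In the grid design we also require $|b|\ge1/(2B)$. The *band* of $\lambda$ is $\{t\in I,\ |x-\lambda(t)|\le h\}$. A *child* of $\lambda$ is a strip $\lambda'$ of level $j+1$ over one half of $I$, with $|\lambda'-\lambda|\le h_j$ on that half. The number of children is bounded in terms of $A$. We take $j_0$ large enough that $h\le\ell$ and all bands lie in $\Omega_0$.

Fix nonnegative splines $K$ and $\chi$ of class $C^{q+1}$, supported in $(-1,1)$ and $(-1/2,1/2)$, with $K=1$ near $0$ and $\int\chi=1$. For a function $\Psi$ of one variable, write

$$\Psi[\lambda](x,t)=\chi\Big(\frac{t-t_I}{\ell}\Big)\Psi\Big(\frac{x-\lambda(t)}h\Big).$$

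The *score* $S_\lambda=(\ell h)^{-1}\langle K'[\lambda],u\rangle$ measures the drop of $u$ across the band.

At level $j_0$ all strips are candidates. At later levels, the candidates are the children of the survivors of the previous level. We estimate their scores on the first fold of the level. Over each slab, the $R$ candidates with the largest $|\widehat S_\lambda|$ survive, or all of them if there are fewer.

In the scattered design, let $\Lambda_j$ be the set of survivors of level $j$. In the grid design, group the survivors by the dyadic interval of length $\ell$ that contains their intercept $a$. Then let $\Lambda_j$ be the union of the groups with at most $R'$ members.

### 2.3 Identify the Unknown PDE Model

For $m=2,\dots,q$ put $\Psi_m(y)=K(y)y^{m-1}/(m-1)!$. Let $\phi_\lambda$ be the column vector of test functions $(h\Psi_m[\lambda])_{m=2}^q$. Let $Z_\lambda$ be the $(q-1)\times|\mathcal H|$ matrix whose column $(k,r)$ is $\ell^{-1}h^{k-2}X_{kr}(\phi_\lambda)$. Its entries are

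$$(-1)^k(\ell h)^{-1}\langle\Psi_m^{(k)}[\lambda],u^r\rangle ,$$

and they are bounded by a known constant depending only on $B,p,q$. Estimate $Z_\lambda$ on the second fold of the level, clip the entries at that bound, and call the result $W_\lambda$. Define

$$\phi_j=\sum_{\lambda\in\Lambda_j}W_\lambda^\top\phi_\lambda,\qquad\Gamma_j=\ell\sum_{\lambda\in\Lambda_j}W_\lambda^\top Z_\lambda .$$

Column $(k,r)$ of the square matrix $\Gamma_j$ is $h^{k-2}X_{kr}(\phi_j)$. Thus (2) reads

$$Y(\phi_j)=X_{\mathcal L}(\phi_j)\beta_{\mathcal L}+\Gamma_j\theta,\qquad\theta_{kr}=h^{2-k}\beta_{kr}\ \text{ for }(k,r)\in\mathcal H.\tag{4}$$

We *accept* level $j$ if the estimate of $\Gamma_j$ on the third fold has smallest singular value at least $B^{-3}/2$.

Next, compute a pilot $\widetilde\beta$ on the first large fold, by least squares in (2) with the fixed test functions described after (A2). If no level is accepted, set $\widehat\beta=\widetilde\beta$ and $\widehat h=1$. Otherwise let $j$ be the largest accepted level and $\widehat h=h_j$. On the second large fold compute

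$$\widehat\theta=\widehat\Gamma_j^{-1}\big(\widehat Y(\phi_j)-\widehat X_{\mathcal L}(\phi_j)\widetilde\beta_{\mathcal L}\big),\tag{5}$$

using a pseudo-inverse if necessary. Set $\widehat\beta_{\mathcal L}=\widetilde\beta_{\mathcal L}$, and $\widehat\beta_{kr}=\widehat h^{k-2}\widehat\theta_{kr}$ on $\mathcal H$.

### 2.4 Overview of the FAST Method

**Algorithm 1.** *Input:* the data, the dictionary, $\sigma$, $B$, and a threshold parameter $z\ge1$.

1. For $j=j_0,\dots,J$, find $\Lambda_j$, form $\phi_j$, and decide whether to accept level $j$.
2. Compute the pilot, and then $\widehat h$ and $\widehat\beta$ by (5).
3. Select the terms with $|\widehat\beta_{kr}|>zn^{-1/2}\widehat h^{(k-3/2)_+}$.

**Theorem 2.1.** Algorithm 1 uses $O(n)$ arithmetic operations.

*Proof.* There are $O(2^J)$ slabs in total, each with $O(1)$ candidates. An observation belongs to at most one fold, and to at most one slab at that fold's level. It therefore enters $O(1)$ sums. Sorting the sensors and times costs $O(M\log M)$. □

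## 3 Recovery Theory

We list the assumptions in Section 3.1 and state the results in Section 3.2.

### 3.1 Model Assumptions

Fix $B\ge10$ and $\varepsilon\in[0,1]$.

**(A1) Bounded variation condition.** We have $|\beta|\le B$ and $|u|\le B$. For every interval $I$, the space-time gradient satisfies $|Du|(\Omega_0\cap\{t\in I\})\le B|I|$.

**(A2) Invertibility condition.** For every unit vector $c\in\mathbb R^{\mathcal K}$ there is $\phi\in C_c^\infty(\Omega_0)$ with $\|\phi\|_{C^{q+1}}\le1$ and $|X(\phi)c|\ge1/B$.

By compactness of the unit sphere, a given $u$ satisfies (A2) for some $B$ exactly when its noiseless values on $\Omega_0$ determine $\beta$. By the Arzelà–Ascoli theorem, the test functions in (A2) have a finite net of splines in the $C^q$ norm. A fine enough net, depending only on $B,p,q$, gives a design matrix with smallest singular value at least $1/(2B)$. The pilot uses this net. No incoherence condition is imposed.

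**(A3) Front condition.** There are an interval $T\subset[1/5,4/5]$ with $|T|\ge1/B$, a Lipschitz curve $\gamma:T\to[1/5,4/5]$, and functions $u_\pm$ on $T$ with the following properties. Each of $\gamma',u_-,u_+$ has supremum norm and total variation at most $B$, and $|u_--u_+|\ge1/B$. For both signs and all $0<h\le1/B$,

$$\frac1h\int_T\int_0^h|u(\gamma(t)\pm y,t)-u_\pm(t)|\,dy\,dt\le B\big(h+\sqrt{\varepsilon/h}\big).\tag{6}$$

Finally, for each order $k\ge2$ in $\mathcal K$, the jumps $[u^r]=u_-^r-u_+^r$ with $(k,r)\in\mathcal K$ have a Gram matrix in $L^2(T)$ whose eigenvalues are at least $B^{-3}$.

The last requirement is automatic when all high-order terms are linear.

**(A4) Motion condition (grid design only).** Either $\gamma'\ge1/B$ on $T$, or $\gamma'\le-1/B$ on $T$.

Let $\mathcal P(B,\varepsilon)$ be the class of pairs $(\beta,u)$ that satisfy (1) and these conditions. It increases with $B$ and $\varepsilon$.

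### 3.2 Main Theory

The first theorem gives the error bound and support recovery.

**Theorem 3.1.** There is $C=C(B,p,q,\sigma)$ such that the following holds in both designs. For all $(\beta,u)\in\mathcal P(B,\varepsilon)$ and $1\le z\le n^{1/3}$, with probability at least $1-C/z$,

$$\widehat h\le C(\varepsilon+zn^{-2/3}),\qquad|\widehat\beta_{kr}-\beta_{kr}|\le C\sqrt{z/n}\ \widehat h^{(k-3/2)_+}\quad\text{for all }(k,r)\in\mathcal K.\tag{7}$$

With the same probability, Algorithm 1 selects no false term. It also selects, with the correct sign, every term such that

$$|\beta_{kr}|\ge Czn^{-1/2}(\varepsilon+zn^{-2/3})^{(k-3/2)_+}.$$

*Proof.* See Appendix B, which uses the preliminaries in Appendix A. □

Condition (A3) asks for a path with two derivatives in an averaged sense. The next theorem shows that, for convex balance laws, the equation supplies this regularity uniformly in the viscosity.

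**Theorem 3.2.** Let $f,g$ be polynomials of degree at most $p$ with coefficients bounded by $B_0\geq 10$. Let $u$ solve

$$u_t+f(u)_x=g(u)+\nu u_{xx}\quad\text{in }\Omega,\tag{8}$$

classically if $\nu>0$ and as an entropy solution if $\nu=0$. Suppose $u$ takes values in a subinterval of $[-B_0,B_0]$ on which $f''\ge1/B_0$. Suppose that at one point $(x_0,t_0)\in[1/4,3/4]^2$,

$$u\big((x_0-B_0\nu)-,t_0\big)-u\big((x_0+B_0\nu)+,t_0\big)\ge1/B_0.\tag{9}$$

There are $\nu_0>0$ and $B$, depending only on $B_0$ and $p$, with the following property. If $\nu\le\nu_0$, then (A1) and (A3) hold with $\varepsilon=\nu$, for any dictionary that contains the terms of (8) and has only linear high-order terms. Condition (A4) also holds if $f'(u(x,t_0))\ge1/B_0$ for all $|x-x_0|\le1/B_0$, or if $f'(u(x,t_0))\le-1/B_0$ for all such $x$.

*Proof.* See Appendix C. □

For $\nu=0$, condition (9) says that $u$ has a jump. The solution may have infinitely many other shocks, and they may interact. Under (A2), and (A4) in the grid design, the two theorems give

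$$\widehat\nu-\nu=O_P\big(\sqrt{\nu/n}+n^{-5/6}\big)\tag{10}$$

uniformly over these solutions, with $f$ and $g$ unknown. The coefficients of $f'$ and $g$ are estimated at the rate $n^{-1/2}$.

We now show that these rates are optimal. Say that $\beta_{kr}$ *cannot be estimated within* $\delta$ if every estimator satisfies $\sup_{\mathcal P(B,\varepsilon)}\mathbb P(|\widehat\beta_{kr}-\beta_{kr}|\ge\delta)\ge1/4$.

**Theorem 3.3.** Suppose $\mathcal K$ contains $(u^2)_x$ and $u_{xx}$, and all its high-order terms are linear. For sufficiently large $B$, there are $c,\varepsilon_0>0$ such that the following hold for large $n$ in both designs.

1. If $n^{-5/6}\le\varepsilon\le\varepsilon_0$, then $\nu=\beta_{21}$ cannot be estimated within $c(\sqrt{\varepsilon/n}+n^{-5/6})$. The flux coefficient $\beta_{12}$ cannot be estimated within $cn^{-1/2}$.
2. Let $0<\nu_n=o(n^{-5/6})$. Consider any test of $u_t+uu_x=0$ against $u_t+uu_x=\nu_nu_{xx}$. The sum of its two worst-case error probabilities over $\mathcal P(B,\nu_n)$ is at least $1-o(1)$.
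3. If $\mathcal K$ consists of $(u^2)_x,\partial_x^2u,\dots,\partial_x^qu$ and $n^{-2/3}\le\varepsilon\le\varepsilon_0$, then for each $2\le k\le q$, the coefficient $\beta_{k1}$ cannot be estimated within $cn^{-1/2}\varepsilon^{k-3/2}$.

*Proof.* See Appendix D. □

The solutions used in parts 1 and 2 satisfy the hypotheses of Theorem 3.2. Hence (10) is also optimal within the class of convex balance laws.

## 4 Examples

The examples are analytic. We have not optimized the constants or run simulations.

### 4.1 Example 1: Viscous or Inviscid Burgers Equation

Take the dictionary $\{1,u,u^2,u_x,(u^2)_x,u_{xx}\}$. Suppose $\nu_n\le\nu_0$ and $\nu_nn^{5/6}\to\infty$. Choose $z_n\to\infty$ with $z_n\le n^{1/3}$ and $z_n^2=o(\nu_nn^{5/6})$. On the solutions covered by (10), Algorithm 1 decides correctly between viscosity $0$ and viscosity $\nu_n$ with probability tending to one. By Theorem 3.3, no method does so when $\nu_nn^{5/6}\to0$.

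### 4.2 Example 2: KdV–Burgers Equation

For $q=3$, Appendix D.3 gives an explicit front of width $\varepsilon$. Its viscosity is of order $\varepsilon$ and its dispersion coefficient is of order $\varepsilon^2$. Take $\varepsilon=M^{-4/3}$, so that the front is $M^{1/3}$ times thinner than the mesh. The minimax errors are then $M^{-5/3}$ and $M^{-3}$. Both coefficients are recovered with relative error of order $M^{-1/3}$.

### 4.3 Example 3: The Role of the Assumptions

The shock, the random design and the motion condition are all needed.

**Proposition 4.1.** In each case below, there are solutions of the Burgers equation with viscosities $0$ and $\nu_n$ whose data laws have total variation distance tending to zero.

1. Any inviscid solution on $\mathbb R\times[0,1]$ with bounded $u,u_x,u_{xx}$ is given, and $\nu_n=o(n^{-1/2})$.
2. There is a moving shock, the grid is the equispaced grid $(i/M,j/M)$, and $\nu_n=o(1/(M\log M))$.
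3. There is a stationary shock, the grid is random, and $\nu_n=o(1/(M\log M))$.

*Proof.* See Appendix D.4. □

We do not determine the exact rate for $k\ge3$ when $\varepsilon\ll n^{-2/3}$. Outside Theorem 3.2 and the explicit examples, (A3) remains an assumption.

## A Some Preliminaries

In Appendices A and B, $C$ and $c$ denote positive constants depending only on $B,p,q,\sigma$ and the tuning constants.

Call a Lipschitz function $\psi$ supported in $\Omega_0$ *$h$-thin* if $|\psi|\le C$, $|\nabla\psi|\le C/h$, and its support meets every line $t=\text{const}$ in length at most $Ch$. In the grid design we require the same for every line $x=\text{const}$.

**Lemma A.1.** Let $\psi$ be nonrandom, $h$-thin and supported in $\{t\in I\}$. Then (3) is unbiased, with variance at most $C|I|h/n'$.

*Proof.* Put $G=\psi u^r$. Then $\|G\|_2^2+\|\psi\|_2^2\le C|I|h$, and (A1) gives $|DG|(\Omega)\le C|I|$. In the scattered design, (3) is an average of i.i.d. terms and the claim follows.

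In the grid design, $n'=m^2$. Let $\mu$ be the probability measure on the circle that gives each sensor the mass $d_i$, its gap to the next sensor. The law of $\mu$ is rotation invariant, and $\mathbb Ed_i^4\le Cm^{-4}$. The times give an independent copy $\mu'$.

Given the design, (3) has mean $Q=\iint G\,d\mu\,d\mu'$. By rotation invariance, $\mathbb EQ=\iint G$, and the expected conditional variance is at most $C\|\psi\|_2^2/m^2$. Denote Fourier coefficients by $G_{ab}$ and $\mu_a$. Averaging over rotations and using Parseval's identity gives

$$\operatorname{Var}Q=\sum_{(a,b)\ne(0,0)}|G_{ab}|^2s_as_b,\qquad s_a=\mathbb E|\mu_a|^2,\quad s_0=1.$$

For $a\ne0$ we have $\mathbb E\mu_a=0$. Deleting sensor $i$ moves its mass to its predecessor $i^-$, which changes $\mu_a$ by at most $d_i\min(2,2\pi|a|d_{i^-})$. The Efron–Stein inequality bounds the variance by the sum of the mean squares of these changes [Boucheron et al., 2013, Theorem 3.1]. Hence

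$$s_a\le Cm^{-1}\min(1,a^2/m^2)\qquad(a\neq0).$$

The terms with $ab\ne0$ therefore contribute at most $C\|G\|_2^2/m^2$. For $b=0$, put $\bar G(x)=\int G\,dt$, so that $|\bar G|\le Ch$. These terms contribute at most

$$C\int_0^{1/m}\|\bar G(\cdot+y)-\bar G\|_2^2\,dy\le Cm^{-2}\|\bar G\|_\infty|DG|(\Omega)\le C|I|h/m^2.$$

The terms with $a=0$ are handled in the same way. □

The functions $K'[\lambda]$ and $\Psi_m^{(k)}[\lambda]$ are $h$-thin. So, on a fold of level $j$,

$$\mathbb E|\widehat S_\lambda-S_\lambda|^2+\mathbb E|W_\lambda-Z_\lambda|^2\le\frac{C}{2^{j-J}n\,\ell h}\le C4^{j-J}.\tag{11}$$

The next lemma explains why the search needs only a bounded number of survivors. Call a strip *significant* if $|S_\lambda|\ge1/(4B)$.

**Lemma A.2.** The number of significant strips over a slab is bounded by a constant independent of the level.

*Proof.* Integration by parts shows that a significant band has $|Du|$-mass at least $c\ell$. The whole slab has mass at most $B\ell$. A point lies in at most $2A+1$ bands of a given slope, so each slope has a bounded number of significant strips.

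Two bands whose slopes differ by at least $L\ell$ meet only during a time interval of length $4A\ell/L$. By (A1), their intersection has mass at most $4AB\ell/L$. If $d$ significant strips have slopes pairwise this far apart, Bonferroni's inequality gives

$$B\ell\ge dc\ell-2d^2AB\ell/L.$$

This fails for $d=\lceil3B/c\rceil$ and $L=\lceil2Ad^2\rceil$. Hence fewer than $dL$ slopes occur. □

We now find strips that follow the front at every scale. Let $Z^*(t)$ be the matrix with entry $(-1)^k\mathbf 1\{m=k\}[u^r](t)$ in row $m$ and column $(k,r)$. By (A3), all eigenvalues of $\int_TZ^{*\top}Z^*dt$ are at least $B^{-3}$.

**Lemma A.3.** Let $0<\eta<1/2$ and $A=14B/\eta^2$. For sufficiently large constants $j_0$ and $A'$, the following holds. If $j^*\ge j_0$ and $h_{j^*}\ge A'\varepsilon$, there is $E\subset T$ with $|T\setminus E|\le\eta$ such that every dyadic interval $I$ of level $j\in[j_0,j^*]$ that meets $E$ lies in $T$ and carries a strip $\lambda_I$ with

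$$|\lambda_I(t)-\gamma(t)|\le\eta h_j,\qquad|S_{\lambda_I}-[u](t)|+|Z_{\lambda_I}-Z^*(t)|\le C_1\eta\tag{12}$$

for almost every $t\in I$. The constant $C_1$ depends only on $B,p,q$.

*Proof.* The measure $\mathfrak m=|D\gamma'|+|Du_-|+|Du_+|$ on $T$ has mass at most $3B$. Call a dyadic $I\subset T$ *heavy* if $\mathfrak m(I)>12B|I|/\eta$. The maximal heavy intervals are disjoint, so their union has length at most $\eta/4$.

Call a dyadic $I\subset T$ of level $j\in[j_0,j^*]$ *blurred* if

$$\sum_\pm\frac1{\ell h}\int_I\int_0^h|u(\gamma\pm y,t)-u_\pm|\,dy\,dt>\eta.$$

By (6), the blurred intervals have total length at most

$$\frac{2B}\eta\sum_{j=j_0}^{j^*}\big(h_j+\sqrt{\varepsilon/h_j}\big)\le\frac{4B}\eta\big(h_{j_0}+A'^{-1/2}\big)\le\eta/4.$$

Remove from $T$ the heavy intervals, the blurred intervals, and the at most two intervals of level $j_0$ that meet $T$ without lying in it. Let $E$ be what remains.

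If $I$ meets $E$, it is neither heavy nor blurred. So $\gamma'$ and $u_\pm$ have essential oscillation at most $12B\ell/\eta$ on $I$. Round $\gamma(t_I)$ to $\ell^2\mathbb Z$, and round the mean of $\gamma'$ on $I$ to $\ell\mathbb Z$. For large $j_0$ this gives an admissible strip with $|\lambda_I-\gamma|\le14B\ell^2/\eta=\eta h$.

Up to sign, the score and the entries of $Z_{\lambda_I}$ have the form $(\ell h)^{-1}\langle\Psi'[\lambda_I],u^r\rangle$, with $\Psi=K$ or $\Psi=\Psi_m^{(k-1)}$. Replace $\lambda_I$ by $\gamma$, and then replace $u$ by $u_\pm$ on the two sides of $\gamma$. Each step costs $O(\eta)$, with a constant depending only on $B,p,q$. The result is $\Psi(0)$ times a weighted mean of $[u^r]$ over $I$. This mean is within $O(\ell/\eta)$ of $[u^r](t)$, and we may assume $\ell\le\eta^2$. Since $K(0)=1$ and $\Psi_m^{(k-1)}(0)=\mathbf 1\{m=k\}$, (12) follows. □

## B Proof of the Estimation Error Bound and Support Recovery

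**Choice of constants.** Consider strips of one level that satisfy (12), one per slab, whose slabs cover $T$ up to length $3\eta$. Then $\ell\sum Z_{\lambda_I}^\top Z_{\lambda_I}$ is within $C_2\eta$ of $\int_TZ^{*\top}Z^*dt$, where $C_2=C_2(B,p,q)$. Fix $\eta<1/2$ with $C_1\eta\le1/(4B)$ and $C_2\eta\le B^{-3}/8$. Take $A,j_0,A'$ from Lemma A.3. Let $R$ be the bound in Lemma A.2, and let $R'=\lceil(3B+1)R/\eta\rceil$.

The theorem is trivial for bounded $z$, so assume that $z$ and $n$ are large. Let $j^*$ be the largest integer with $h_{j^*}\ge A'\varepsilon$ and $4^{J-j^*}\ge z$. Then $h_{j^*}\le C(\varepsilon+zn^{-2/3})$. If $j^*<j_0$, the first inequality of (7) is trivial and we skip Steps 1 and 2.

**Step 1: the search keeps most of the front.** Let $I$ be a slab of level $j^*$ that meets $E$. By (12), the strips attached to $I$ and to its ancestors form a chain in which each is a child of the previous one. Each has a score of absolute value at least $3/(4B)$.

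Condition on the earlier folds, and suppose the member of the chain at level $j$ is a candidate. It survives if all candidates over its slab have score error less than $1/(4B)$. Indeed, it then outranks every candidate that is not significant, and at most $R$ candidates are significant. There are boundedly many candidates over the slab. By (11) and Chebyshev's inequality, the chain is lost at level $j$ with probability at most $C4^{j-J}$.

Summing over $j\le j^*$, the strip $\lambda_I$ is lost with probability at most $C/z$. By Markov's inequality, with probability at least $1-C/z$, the slabs whose strips are lost have total length at most $\eta$.

In the grid design, at most $R/(R'\ell)$ groups are discarded. By (A4) and (12), each contains at most $3B+1$ of the strips $\lambda_I$. This removes a further length of at most $\eta$. So the slabs with $\lambda_I\in\Lambda_{j^*}$ cover $T$ up to length $3\eta$.

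**Step 2: the matrix $\Gamma_{j^*}$ is invertible.** The other strips of $\Lambda_{j^*}$ add positive semidefinite terms to $\ell\sum Z_\lambda^\top Z_\lambda$. On the event of Step 1, this matrix therefore has eigenvalues at least $\frac78B^{-3}$. Its distance from $\Gamma_{j^*}$ is at most $C\ell\sum|W_\lambda-Z_\lambda|$. By (11), the conditional second moment of this quantity is at most $C/z$. Thus $\sigma_{\min}(\Gamma_{j^*})\ge\frac34B^{-3}$ with probability at least $1-C/z$.

**Step 3: validation.** A line $t=\text{const}$ meets at most $R$ bands of $\Lambda_j$. In the grid design, a line $x=\text{const}$ meets at most $CR'$ of them, each in length at most $4Bh$. Since $h\le\ell$ and $h/\ell^2=A$, the components of

$$\phi_j,\qquad\partial_t\phi_j,\qquad h^{k-1}\partial_x^k\phi_j\quad(1\le k\le q)$$

are $h$-thin, whatever the outcome of the search.

By Lemma A.1, the estimate of $\Gamma_j$ on the third fold has mean squared error at most $C/(2^{j-J}nh_j)$. These bounds sum over $j$ to at most $Cn^{-1/3}\le C/z$. So with probability at least $1-C/z$, all these errors are at most $B^{-3}/4$. Then every accepted level has $\sigma_{\min}(\Gamma_j)\ge B^{-3}/4$, and level $j^*$ is accepted if $j^*\geq j_0$. This proves the bound on $\widehat h$.

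**Step 4: estimation.** Lemma A.1 with $h=1$, together with (A2), gives $|\widetilde\beta-\beta|\le C\sqrt{z/n}$ with probability at least $1-C/z$. This proves (7) for the low-order terms. It also proves (7) for all terms if no level is accepted.

Otherwise, condition on all folds except the last, and omit the selected level from the notation. Thinness gives $|Y|+|X_{\mathcal L}|\le Ch$. Equation (4) and the invertibility of $\Gamma$ then give $|\theta|\le Ch$. By Lemma A.1, with probability at least $1-C/z$,

$$|\widehat Y-Y|+|\widehat X_{\mathcal L}-X_{\mathcal L}|\le\sqrt{zh/n},\qquad|\widehat\Gamma-\Gamma|\le\min\big(\sqrt{z/(nh)},\,B^{-3}/8\big).$$

Here we used $nh\ge n^{1/3}\ge z$. Equations (4) and (5) yield

$$\widehat\Gamma(\widehat\theta-\theta)=(\widehat Y-Y)-(\widehat X_{\mathcal L}-X_{\mathcal L})\widetilde\beta_{\mathcal L}-X_{\mathcal L}(\widetilde\beta_{\mathcal L}-\beta_{\mathcal L})-(\widehat\Gamma-\Gamma)\theta .$$

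Every term on the right is at most $C\sqrt{zh/n}$, and $\sigma_{\min}(\widehat\Gamma)\ge B^{-3}/8$. Multiplying component $(k,r)$ of $\widehat\theta-\theta$ by $h^{k-2}$ proves (7).

For large $z$, the error in (7) is less than half the threshold of Algorithm 1. Both claims about selection follow. □

## C Proof that a Shock Satisfies the Front Condition

Here constants depend only on $B_0$ and $p$. Modify $f$ and $g$ outside the interval containing the values of $u$, so that $\kappa\le f''\le C$ on $\mathbb R$ with $\kappa=1/(2B_0)$, and $g$ is smooth with compact support. Put

$$\mathsf s(a,b)=\int_0^1f'(b+\vartheta(a-b))\,d\vartheta .$$

This function is symmetric, and its partial derivatives lie in $[\kappa/2,C]$.

We use two results of Kruzhkov [1970]. Viscous solutions of the Cauchy problem converge in $L^1_{\rm loc}$ to the entropy solution. Two bounded entropy solutions that agree on an interval at one time agree in its cone of determinacy.

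**Step 1: condition (A1).** Let $0<\nu\le1/64$. The function $w=u_x$ satisfies

$$w_t+f'(u)w_x+f''(u)w^2=g'(u)w+\nu w_{xx}.\tag{13}$$

Put $a=1/32$ and $\varrho=(t-a)^{-1}+(x-a)^{-2}+(1-a-x)^{-2}$ for $t>a$ and $a<x<1-a$. Then $\varrho+|\varrho_t|+|\varrho_x|+|\varrho_{xx}|\le C\varrho^2$. So a large multiple of $\varrho$ is a strict supersolution of (13), and it is infinite on the parabolic boundary. The maximum principle gives, on $[1/16,15/16]^2$,

$$u_x\le C,\qquad\text{and hence}\qquad\int|u_x|\,dx\le C\ \text{ at each time}.\tag{14}$$

In the variables $(x/\nu,t/\nu)$, equation (8) has unit viscosity. Interior parabolic estimates [Lieberman, 1996] give $|\partial_x^ku|\le C_k\nu^{-k}$. In the same variables, (13) is then a linear equation for $w$ with bounded smooth coefficients. Its interior gradient estimate reads

$$\nu|u_{xx}(x,t)|\le C\nu^{-2}\int_{t-\nu}^t\int_{x-\nu}^{x+\nu}|u_x|\,dx'\,dt'\qquad\text{on }\Omega_0.$$

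Integrating in $x$ and using (8) and (14), we get $\int|u_t|\,dx\le C$. This proves (A1).

If $\nu=0$, then $u$ agrees locally with a solution of a Cauchy problem, which is a limit of viscous solutions. The same barrier argument, on cones of fixed size, gives (14) in the sense of measures. Equation (8) then gives (A1). We use the version of $u$ that is continuous in $t$ with values in $L^1_{\rm loc}$.

**Step 2: comparison with an inviscid solution.** Let $\rho\le\min(1/20,1/B_0)$ be a small constant. Let $v$ be the entropy solution on $\mathbb R\times[t_0,1]$ whose initial value is $u(\cdot,t_0)$ on $[x_0-\rho,x_0+\rho]$, extended by its endpoint values. The solution $v$ and its viscous approximations are bounded, have bounded variation in $x$, and satisfy $v_x\le C$. Let $V$ bound $|f'|$ on the range of these functions and of $u$, and let $\tau\le\min(\rho/(4V),1/40)$. We claim that

$$\int_{t_0}^{t_0+2\tau}\int_{|x-x_0|\le\rho/3}(u-v)^2\,dx\,dt\le C\nu.\tag{15}$$

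For $\nu=0$ this is local uniqueness. For $\nu>0$, let $\tilde v$ be the approximation of $v$ with viscosity $\tilde\nu\le\nu$. Put

$$a=\mathsf s(u,\tilde v),\qquad e=\int_0^1g'(\tilde v+\vartheta(u-\tilde v))\,d\vartheta,\qquad D=|u_x|+|\tilde v_x|.$$

The one-sided bounds give $a_x\le C-\kappa D/2$. Also $|e_x|\le C_3D$, with $C_3$ independent of $\rho$.

Let $F$ satisfy $F_x=u-\tilde v$ and $F(\cdot,t_0)=0$ on $|x-x_0|\le\rho$. Subtracting the two equations shows that

$$F_t+aF_x-eF+\int_{x_0}^xe_xF\,dx'-\nu u_x+\tilde\nu\tilde v_x$$

does not depend on $x$. Adding a function $\alpha(t)$ to $F$ changes this expression by $\alpha'-e(x_0,t)\alpha$. By solving a linear ODE with $\alpha(t_0)=0$, we may assume that the expression vanishes.

Multiply it by $\operatorname{sign}F$ and integrate over $I_t=\{|x-x_0|\le\rho-V(t-t_0)\}$. The boundary terms are nonpositive because $|a|\le V$. Therefore

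$$\frac d{dt}\int_{I_t}|F|\le C\int_{I_t}|F|+C\nu-\Big(\frac\kappa2-2\rho C_3\Big)\int_{I_t}|F|D .$$

Fix $\rho\le\kappa/(8C_3)$. Gronwall's inequality gives $\int_{I_t}|F|\le C\nu$ and $\int\!\int_{I_t}|F|D\le C\nu$. Let $\zeta(x)\geq0$ be a cutoff that equals $1$ for $|x-x_0|\le\rho/3$ and vanishes for $|x-x_0|\ge\rho/2$. Then

$$\iint\zeta(u-\tilde v)^2=-\iint F\,\big(\zeta(u-\tilde v)\big)_x\le C\nu.$$

Letting $\tilde\nu\to0$ proves (15).

**Step 3: generalized characteristics.** A *characteristic* of $v$ is a Lipschitz curve with $\xi'=\mathsf s(v(\xi-,t),v(\xi+,t))$ almost everywhere. We use two facts from Dafermos [1977, Sections 3–4], valid at every point $(x,t)$ with $t>t_0$.

- There is a unique forward characteristic from $(x,t)$.
- There are minimal and maximal backward characteristics $\xi_-$ and $\xi_+$ from $(x,t)$. At times in $(t_0,t)$, the two one-sided limits of $v$ on $\xi_\pm$ have a common value $w_\pm$. The pair solves $\xi'=f'(w)$, $w'=g(w)$, with terminal value $(x,v(x\pm,t))$.

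Characteristics can be concatenated. Hence, going backward in time, no characteristic crosses a maximal one from left to right, or a minimal one from right to left.

We take $\tau$ small, then $\delta$ much smaller than $\tau$, and then $\nu_0\le\delta/B_0$. By (9), the one-sided bound and continuity in $L^1$, there are $t_1\in(t_0,t_0+\tau)$ and continuity points $x_1<x_2$ of $v(\cdot,t_1)$ such that

$$|x_i-x_0|\le2\delta,\qquad v(x_1,t_1)-v(x_2,t_1)\ge1/(2B_0).$$

Let $\gamma_1\le\gamma_2$ be the forward characteristics from these points, on $[t_1,t_1+\tau]$. Put $u_-(t)=v(\gamma_1(t)-,t)$ and $u_+(t)=v(\gamma_2(t)+,t)$.

Let $y_-(t)$ be the position at time $t_1$ of the minimal backward characteristic from $(\gamma_1(t),t)$. Define $y_+(t)$ in the same way with the maximal one from $(\gamma_2(t),t)$. Then $y_-\le x_1$ is nonincreasing and $y_+\ge x_2$ is nondecreasing. Both stay within $C\tau$ of $x_0$. If $\Phi$ is the flow of $w'=g(w)$, then

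$$u_\pm(t)=\Phi_{t-t_1}\big(v(y_\pm(t),t_1)\big).$$

Since $y_\pm$ are monotone, $u_\pm$ have total variation at most $C$. The one-sided bound gives $u_--u_+\ge1/(2B_0)-C\tau\ge1/(4B_0)$.

While $\gamma_1<\gamma_2$, we have $v(\gamma_2-,t)\le v(\gamma_1+,t)+C\tau$. Hence

$$\gamma_1'-\gamma_2'\ge\frac\kappa2(u_--u_+)-C\tau\ge c_1:=\frac\kappa{16B_0}.$$

If $\delta\le c_1\tau/8$, the two curves merge into one curve $\gamma$ by time $t_1+\tau/2$. Afterwards $\gamma'=\mathsf s(u_-,u_+)$, which has total variation at most $C$. Put $T=[t_1+\tau/2,t_1+3\tau/4]$. For small $\tau$, we have $|\gamma-x_0|\le\rho/4$.

**Step 4: the bound (6).** Let $t\in T$, $0<y\le c_1\tau/8$ and $t'=t+2y/c_1$. Let $\xi$ be the maximal backward characteristic from $(\gamma(t'),t')$. On $[t,t']$ it lies to the right of $\gamma$, within distance $C\tau$. So the value it carries is at most $u_++C\tau$. It follows that

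$$\gamma'-\xi'\ge\mathsf s(u_-,u_+)-f'(u_+)-C\tau\ge c_1,$$

and thus $\xi(t)\ge\gamma(t)+2y$.

The maximal backward characteristic from $(\gamma(t)+y,t)$ therefore reaches time $t_1$ inside $[y_+(t),y_+(t')]$. Let $\mathcal V(t)$ be the variation of $v(\cdot,t_1)$ on $[x_2,y_+(t)]$. This function is bounded and nondecreasing, and

$$|v((\gamma(t)+y)+,t)-u_+(t)|\le C\big(\mathcal V(t+2y/c_1)-\mathcal V(t)\big).$$

The integral of the right side over $T$ is at most $Cy$. The left side of $\gamma$ is symmetric. By the Cauchy–Schwarz inequality and (15), for $h$ below a fixed constant,

$$\frac1h\int_T\int_0^h|u(\gamma\pm y,t)-u_\pm|\,dy\,dt\le Ch+C\sqrt{\nu/h}.$$

This proves (A3) for large $B$.

Finally, up to time $t_0+2\tau$ the values of $v$ stay within $C\tau$ of the convex hull of its initial values. Under the last hypothesis of the theorem, $f'(v)$, and hence $\gamma'$, has a fixed sign and absolute value at least $1/(2B_0)$. This proves (A4). □

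## D Proof of the Lower Bounds

In both designs, the data laws of two mean functions $u,\tilde u$ have Kullback–Leibler divergence

$$n\|u-\tilde u\|_2^2/(2\sigma^2).\tag{16}$$

We use Pinsker's inequality and Le Cam's method [Tsybakov, 2009, Chapter 2]. If two mixtures of data laws are at total variation distance at most $d$, the two errors of any test sum to at least $1-d$. If $d\le1/2$ and a coefficient differs by $2\delta$ between the mixtures, that coefficient cannot be estimated within $\delta$.

### D.1 A Family of Exact Solutions

Put $s=1+t$, $\xi=x-t$, $y=(x-2t)/s$ and $\tau=t/s$. Let $\Pi^\nu(y,\tau)$ solve $\Pi_\tau+\frac12\Pi_y^2=\nu\Pi_{yy}$. Direct differentiation shows that

$$\Phi_L=x-\frac t2+\frac{(\xi+1)^2}{2s}+\nu\log s+\Pi^\nu(y,\tau),\qquad\Phi_R=x-\frac t2+\frac{(\xi-1)^2}{2s}+\nu\log s$$

both solve $\Phi_t+\frac12\Phi_x^2=\nu\Phi_{xx}$. By the Cole–Hopf transformation [Hopf, 1950], the function $-2\nu\,\partial_x\log(e^{-\Phi_L/2\nu}+e^{-\Phi_R/2\nu})$ solves $u_t+uu_x=\nu u_{xx}$. With $L(a)=1/(1+e^{-a})$, it equals

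$$u^\nu=1+\frac{\xi-1}s+\frac{2+\Pi^\nu_y}s\,L\Big(\frac{-2\xi/s-\Pi^\nu}{2\nu}\Big).\tag{17}$$

For $\nu=0$, let $\Pi^0$ be classical with $|\Pi_y^0|\le1$. Replace the last factor in (17) by $\mathbf 1\{\Delta>0\}$, where $\Delta=-2\xi/s-\Pi^0$. This gives $u^0=\partial_x\min(\Phi_L,\Phi_R)$. It is a weak solution whose only jump is downward, so it is an entropy solution.

For $\Pi^\nu=0$ we obtain

$$u_*^\nu=1+\frac{\xi-\tanh(\xi/(2\nu s))}s,\qquad u_*^0=1+\frac{\xi-\operatorname{sign}\xi}s.\tag{18}$$

The function $u=u_*^0$ satisfies (A2). Indeed, suppose $G(u)+F(u)_x+\sum_{k\ge2}c_k\partial_x^ku=0$ for polynomials $G$ and $F$. Off the diagonal, this says $G(u)+F'(u)/s=0$, and $(u,s)$ ranges over an open set. Hence $G=F'=0$. What remains is $\sum_kc_k\delta^{(k-1)}(\xi)=0$, so all $c_k$ vanish.

After enlarging $B$, condition (A2) persists under uniformly bounded perturbations that are small in $L^1$. Theorem 3.2, applied at $(1/2,1/2)$, then places $u_*^\nu$ in $\mathcal P(B,\nu)$ for small $\nu$.

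We have $\|\partial_\nu u_*^\nu\|_2^2\le C/\nu$. By (16), the viscosities $\varepsilon$ and $\varepsilon-c\sqrt{\varepsilon/n}$ give divergence at most $Cc^2$. This proves the term $\sqrt{\varepsilon/n}$ in part 1 of Theorem 3.3.

Multiplying $u_*^\nu$ by $1+cn^{-1/2}$ divides $\beta_{12}$ by the same factor, and again costs divergence at most $Cc^2$. This proves the claim about $\beta_{12}$.

### D.2 The Threshold $n^{-5/6}$

We hide the viscous layer inside the uncertainty of a random shock path. We first need a bound for Gaussian mixtures.

**Lemma D.1.** Let $m_\omega$ and $m'_\omega$ be random vectors, all of whose values lie in one set of diameter $D$. Let $P$ and $P'$ be the mixtures over $\omega$ of $N(m_\omega,\sigma^2I)$ and $N(m'_\omega,\sigma^2I)$. Then

$$\mathrm{KL}(P'\|P)\le\sigma^{-2}e^{2D^2/\sigma^2}\big(\mathbb E|m'_\omega-m_\omega|\big)^2.$$

*Proof.* Take $\sigma=1$. Let $\varphi_m$ be the density of $N(m,I)$, and let $\bar\varphi=\mathbb E\varphi_{m_\omega}$. For the derivative in $m$ along a unit vector $e$,

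$$\int\frac{(\partial_e\varphi_m)^2}{\varphi_{m_0}}=\big(1+(e\cdot(m-m_0))^2\big)e^{|m-m_0|^2}.$$

Jensen's inequality gives $1/\bar\varphi\le\mathbb E(1/\varphi_{m_\omega})$. Hence $\|\partial_e\varphi_m\|_{L^2(1/\bar\varphi)}\le e^{D^2}$ for every $m$ in the convex hull of the set. Integrate along the segment from $m_\omega$ to $m'_\omega$, and apply Minkowski's inequality in $\omega$. This bounds the $\chi^2$ divergence, which dominates $\mathrm{KL}$. □

**The prior.** Put $\ell=n^{-1/3}$, $h=\ell^2$ and $\nu=\alpha n^{-5/6}$, with $0<\alpha\le1$. Fix $b\in C_c^\infty(-0.9,0.9)$ with $0\le b\le1$ and $b=1$ on $[-0.6,0.6]$. Let the $\omega_i$ be independent and uniform on $[-c_0,c_0]$, where $c_0$ is a small constant. Start both $\Pi^0$ and $\Pi^\nu$ from

$$P_\omega(y)=h\sum_{|i|\le2/\ell}\omega_i\,b(y/\ell-i),$$

and let $u_\omega^0$ and $u_\omega^\nu$ be given by (17).

For small $c_0$ we have $|P_\omega|\le h/2$, $|P'_\omega|\le\ell/10$ and $|P''_\omega|\le1$. Thus $\Pi^0$ is classical for $\tau\le1/2$. The foot $y_0$ of its characteristic solves $y=y_0+\tau P'_\omega(y_0)$, so $|y-y_0|\le\ell/20$. Moreover $|\Pi^0|\le h/2$, $\partial_y^k\Pi^0=O(\ell^{2-k})$ and $\Delta_x\le-1/2$. Where $|\xi|>h$, we have $|\Delta|\ge h/2$, and the sign of $\Delta$ does not depend on $\omega$.

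**A local approximation.** Let $V=\log(1+\tau P''_\omega(y_0))$. It satisfies $V_\tau+\Pi_y^0V_y=\Pi^0_{yy}$ and $\partial_y^kV=O(\ell^{-k})$. So $\Pi^0+\nu V$ solves the viscous equation up to the residual $\nu^2(V_y^2/2-V_{yy})$. Also, $W=\Pi_y^\nu-\Pi_y^0$ satisfies

$$W_\tau+\Pi_y^\nu W_y+\Pi^0_{yy}W-\nu W_{yy}=\nu\Pi^0_{yyy}.$$

The maximum principle therefore gives

$$|\Pi^\nu-\Pi^0-\nu V|\le C\nu^2/h,\qquad|\Pi_y^\nu-\Pi_y^0|\le C\nu/\ell.\tag{19}$$

By (17) and (19), both solutions satisfy all hypotheses of Theorem 3.2 with a fixed $B_0$. Here we take $t_0=1/2$ and let $x_0$ be the zero of $\Delta(\cdot,1/2)$. Both solutions tend to $u_*^0$ in $L^1$, uniformly in $\omega$. So they belong to $\mathcal P(B,\nu)$ for large $n$.

Define

$$d_\omega=\frac{2+\Pi_y^0}s\Big[L\Big(\frac\Delta{2\nu}-\frac V2\Big)-\mathbf 1\{\Delta>0\}\Big]\mathbf 1\{|\xi|\le h\}.$$

By (19),

$$|u_\omega^\nu-u_\omega^0-d_\omega|\le C\nu/\ell+C(\nu/h)e^{-|\Delta|/2\nu}+Ce^{-h/4\nu}.$$

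Hence

$$n\|u_\omega^\nu-u_\omega^0-d_\omega\|_2^2\le C\big(\nu^2\ell^{-5}+\nu^3\ell^{-7}+ne^{-h/2\nu}\big)\le C\alpha^2+o(1).\tag{20}$$

By (16), it remains to compare the mixtures with means $u_\omega^0$ and $u_\omega^0+d_\omega$.

**Comparison of the mixtures.** Let $d_{\omega,i}$ be the restriction of $d_\omega$ to $\{-1/2\le y/\ell-i<1/2\}$. We first add the pieces with even $i$, and then those with odd $i$. The two comparisons have the same proof, so we give the first.

Condition on the design and on the $\omega_i$ with odd $i$. Put

$$\mathcal R_i=\{|y/\ell-i|<0.95\},\qquad\mathcal B_i=\mathcal R_i\cap\{|\xi|\le h\}.$$

The variable $\omega_i$ affects $u_\omega^0$ and $d_\omega$ only in $\mathcal R_i$. The regions $\mathcal R_i$ with even $i$ are disjoint. So both conditional laws are products over these regions, times a common factor.

Let $N_i$ and $N_i'$ count the design points in $\mathcal B_i$ and $\mathcal R_i$. As $\omega_i$ varies, the means under the two laws vary by at most $C$ on $\mathcal B_i$, and by at most $C\ell$ on $\mathcal R_i\setminus\mathcal B_i$. So the mean vectors lie in a set of squared diameter at most $C(N_i+\ell^2N'_i)$.

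Where $|y/\ell-i|\le1/2$, the foot $y_0$ lies on the plateau of the $i$th bump. Since $\partial_{\omega_i}\Pi^0=h\,b(y_0/\ell-i)$, we have $\partial_{\omega_i}\Delta=-h$ there. Together with $|d_\omega|\le Ce^{-|\Delta|/2\nu}$, this gives

$$\mathbb E_{\omega_i}|d_{\omega,i}|\le C(\nu/h)\mathbf 1_{\mathcal B_i}.$$

By Lemma D.1, the conditional divergence is at most

$$C(\nu/h)^2\sum_iN_i^2\exp\big(CN_i+C\ell^2N'_i\big).\tag{21}$$

On $\mathcal B_i$ we have $y=-\tau+O(h)$, so its projections on the two axes have length $O(\ell)$. In the scattered design, $N_i$ and $N_i'$ are therefore binomial, with means at most $Cn\ell h=C$ and $Cn\ell=C\ell^{-2}$. So each summand in (21) has bounded expectation.

In the grid design, let $\mathcal E$ be the event that every interval of length $2h$ contains at most four sensors, and every interval of length $\ell$ contains at most $4M\ell$ sensors. Then

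$$\mathbb P(\mathcal E^c)\le CM^5h^4+C\ell^{-1}e^{-cM\ell}\to0.$$

On $\mathcal E$ we have $\ell^2N_i'\le C$, and the projection of $\mathcal B_i$ contains at most $CM\ell$ sensors. The count $N_i$ is at most four times the number of sampling times within $h$ of one of these sensors. Given the sensors, that number is binomial with mean at most $CM^2\ell h=C$. So each summand again has bounded expectation on $\mathcal E$.

There are $O(1/\ell)$ summands. The expectation of (21), restricted to $\mathcal E$ in the grid design, is thus at most

$$C\nu^2h^{-2}\ell^{-1}=C\alpha^2.$$

Combine the even comparison, the odd comparison and (20). By Pinsker's inequality, the mixtures generated by $u_\omega^0$ and $u_\omega^\nu$ are at total variation distance at most $C\alpha+o(1)$. A small fixed $\alpha$ completes part 1 of Theorem 3.3. Letting $\alpha\to0$ proves part 2.

### D.3 Higher Orders

Let $E(a)=1/(1+e^a)$ and $w=E^{q-1}$. The identity $E^{j+1}=(1+\partial/j)E^j$ gives

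$$w^2=\prod_{j=q-1}^{2q-3}(1+\partial/j)\,w=w+\sum_{k=2}^qc_kw^{(k-1)},\qquad c_k>0.$$

Hence $u=w((x-t)/\varepsilon)$ solves

$$u_t=-(u^2)_x+\sum_{k=2}^qc_k\varepsilon^{k-1}\partial_x^ku.$$

Conditions (A1), (A3) and (A4) hold with $\gamma(t)=t$, $u_-=1$ and $u_+=0$, since the left side of (6) is at most $C\min(1,\varepsilon/h)$. As $\varepsilon\to0$, $u$ tends in $L^1$ to a step function. Its dictionary terms are $-\delta,-\delta',\dots,-\delta^{(q-1)}$, which are linearly independent. So (A2) holds for small $\varepsilon$.

We have $\|\partial_\varepsilon u\|_2^2\le C/\varepsilon$. Lowering $\varepsilon$ by $c\sqrt{\varepsilon/n}$ therefore costs divergence at most $Cc^2$. It changes $\beta_{k1}$ by an amount of order $n^{-1/2}\varepsilon^{k-3/2}$. This proves part 3. □

### D.4 Proof of Proposition 4.1

For part 1, give the viscous solution the same initial value. The difference $W=u^\nu-u^0$ satisfies

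$$W_t+u^\nu W_x+u^0_xW-\nu W_{xx}=\nu u^0_{xx}.$$

So $|W|\le C\nu$, and (16) tends to zero.

For part 2, translate (18) in $x$ by $1/(2M)$. Every node is then at horizontal distance at least $1/(2M)$ from the shock. For part 3, use (18) with $\xi=x-1/2$ and without the leading $1$. This is again a solution, by Galilean invariance.

In both cases, with probability tending to one, all nodes have $|\xi|\ge4\nu_n\log M$. The two means then differ by at most $2e^{-|\xi|/(2\nu_n)}\le2M^{-2}$ at each node. The conditional divergence is $O(M^{-2})$. □
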